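# THE DESCRIPTIVE COMPLEXITY OF THE EXISTENCE PROBLEM FOR BILEVEL STRONG VECTOR EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel strong vector equilibrium problems on compact convex subsets of Euclidean spaces. Both bifunctions are continuous, cone-monotone, cone-convex in the second argument and zero on the diagonal. For every closed convex pointed cone of dimension at least two in a normed space, the solution sets are, up to affine embedding, exactly the bounded coanalytic sets. The sets of parameters at which a one-parameter family is solvable are exactly the $\Sigma^1_2$ sets. Smooth data on a cube suffice. Consequently, solvability has no Borel, analytic or coanalytic characterization, and there is a computable family for which the solvability of all members is independent of ZFC, if ZFC is consistent. We also determine the exact complexity for any finite number of levels, for convex Pareto optimization over an efficient set with any numbers of criteria, and for restricted cone saddle points.

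**Keywords.** Bilevel equilibrium problem; Strong solution; Optimization over the efficient set; Coanalytic set; Projective hierarchy; Measurable selection.

## 1. INTRODUCTION

Fan's minimax inequality [1] provides an equilibrium for every continuous real bifunction on a compact convex set $K$ that is convex in its second argument and vanishes on the diagonal. For a bifunction $\varphi$ with values in a space ordered by a cone $C$, the *strong solutions* on a set $M\subseteq K$ form the set

$$\operatorname{Sol}(\varphi,M)=\{x\in M\mid \varphi(x,y)\notin -C\setminus\{0\}\text{ for all }y\in M\}.$$

Replacing $C\setminus\{0\}$ by $\operatorname{int}C$ gives the *weak solutions*. Strong solutions correspond to Pareto efficiency. Chen and Hou [2] asked when they exist for vector variational inequalities, and sufficient conditions can be found in [3, 4].

In a bilevel problem, one equilibrium problem is posed on the solution set of another. Moudafi [5] treated scalar bifunctions, and Chadli, Ansari and Al-Homidan [6] treated weak vector solutions. Capătă [7] required strong solutions at both levels:

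$$(BSVEP)\qquad\text{find }\bar x\in\operatorname{Sol}\big(\Phi,\operatorname{Sol}(\psi,K)\big).$$

This model contains optimization over the efficient set [8, 9]. The solutions in [7] are obtained as cluster points of a Tikhonov regularization. Apart from assumptions of continuity, convexity and monotonicity type, the proofs need

$$\psi(x,y)\notin -C\setminus\{0\}\ \Longrightarrow\ \psi(y,x)\in -C. \tag{P}$$

This condition excludes conflicting lower level criteria. In the convex optimization case, it makes every efficient point a common minimizer of all the criteria (Remark 2.1). Two questions therefore remain. What distinguishes the solvable problems when (P) is dropped? Can some other regularization or iteration find a solution whenever there is one?

We answer both questions in terms of the projective hierarchy. Let $K$ be finite-dimensional, and let $C$ be a closed convex pointed cone of dimension at least two in a normed space. Assume that the bifunctions are continuous, $C$-monotone, $C$-convex in the second argument and zero on the diagonal.

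- The solution sets of (BSVEP) are, up to affine embedding, exactly the bounded coanalytic sets. The solvability sets of one-parameter families are exactly the $\Sigma^1_2$ sets. With $k\ge2$ levels, the classes are $\Pi^1_{k-1}$ and $\Sigma^1_k$ (Theorem 3.1 and Corollary 3.1).
- There is a smooth family of uniquely solvable problems on a cube for which no method with Borel rules has a smaller worst-case error, in the maximum norm, than guessing the centre of the cube (Corollary 3.2 and Remark 3.1).
- For $C=\mathbb R^2_+$, there is a computable smooth family on $[0,1]^4$ whose member with parameter $\lambda$ is solvable exactly when $\lambda$ is constructible in Gödel's sense. If ZFC is consistent, it neither proves nor refutes the existence theorem for this family (Corollary 3.3).

For Pareto minimization of $p$ continuous convex criteria over the efficient set of $m$ such criteria, with any finite number of variables, we obtain a complete classification (Theorems 4.1 and 4.2). Here $\Gamma_2$ and $\Gamma_3$ are the second and third classes of Selivanovskii's hierarchy, which lies between the analytic and the $\Sigma^1_2$ sets.

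| Criteria | Solvability sets are exactly | Solution sets |
|---|---|---|
| $m\le2$ | the whole parameter interval | always $G_\delta$ |
| $m\ge3,\ p=1$ | the $\Gamma_2$ sets | always $G_\delta$ |
| $m\ge3,\ p=2$ | the $\Gamma_3$ sets | always $G_\delta$ |
| $m\ge3,\ p\ge3$ | the $\Sigma^1_2$ sets | coanalytic, possibly not Borel |

These are worst-case results. They hold for $C^\infty$ data, whereas real-analytic data and weak solutions behave differently (Remark 3.2).

The underlying phenomenon goes back to Arrow, Barankin and Blackwell [10]: the efficient set of a compact convex set need not be closed. The closest earlier work known to us is that of Bolte, Le, Pauwels and Vaiter [11]. They use Whitney's theorem on zero sets to represent very general semicontinuous functions as value functions of smooth scalar bilevel programs, and they note that some bilevel programs involve non-Borel constraint sets. Here the data are convex at each level, solvability reaches the second projective level, and the upper and lower bounds coincide.

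The increase by one class per level parallels Jeroslow's results on linear multilevel programs and the polynomial hierarchy [12]; see also [13]. Natural $\Sigma^1_2$-complete sets in another part of analysis appear in [14]. Our smooth functions are built by the series technique of Whitney's theorem and of its convex version, due to Azagra and Ferrera [15].

Section 2 collects the definitions and the general upper bound. Section 3 treats (BSVEP) and its multilevel form. Sections 4 and 5 treat the two applications considered in [7], optimization over an efficient set and restricted saddle points.

## 2. PRELIMINARIES

Throughout, $I=[0,1]$, $\mathbb N=\{1,2,\dots\}$, and $K$ is a nonempty compact convex subset of a Euclidean space. The space $Y$ is a real normed space, and $C\subseteq Y$ is a closed convex pointed cone, with order $\le_C$. We write $\dim C$ for the dimension of its span. For a subset $A$ of a product, $A_v=\{w\mid(v,w)\in A\}$. *Smooth* means the restriction of a $C^\infty$ map defined on the whole Euclidean space.

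**Definition 2.1.** A bifunction $\varphi:K\times K\to Y$ is *standard* if it is continuous, $C$-convex in its second argument, and satisfies

$$\varphi(x,x)=0,\qquad \varphi(x,y)+\varphi(y,x)\in -C\qquad(x,y\in K).$$

The last condition is $C$-monotonicity. It holds whenever $\varphi(x,y)\le_C V(y)-V(x)$ for some map $V$.

**Remark 2.1.** If $\psi$ is standard and $z=\sum_j\theta_jx_j$ is a convex combination, then

$$\sum_i\theta_i\psi(x_i,z)\le_C\sum_{i,j}\theta_i\theta_j\psi(x_i,x_j)\le_C0.$$

This gives the essential quasimonotonicity inequality used in [7]. Thus, for finite-dimensional $Y$, a standard pair satisfying (P) is solvable by [7, Theorem 3.2]. For $Y=\mathbb R$ and $C=\mathbb R_+$, condition (P) follows from monotonicity.

Suppose that (P) holds and $x\in\operatorname{Sol}(\psi,K)$. For $x_t=(1-t)x+ty$ with $0<t\le1$, we have $\psi(x_t,x)\in-C$ and

$$0\le_C(1-t)\psi(x_t,x)+t\psi(x_t,y).$$

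Hence $\psi(x_t,y)\in C$. Letting $t\to0$ gives $\psi(x,y)\in C$ for every $y\in K$.

**Definition 2.2.** A *family of $k$-level problems* consists of continuous maps $\varphi_j:\Lambda\times K\times K\to Y$, $1\le j\le k$, such that each $\varphi_{j,\lambda}=\varphi_j(\lambda,\cdot,\cdot)$ is standard. The parameter space $\Lambda$ is Polish, and $\Lambda=I$ unless stated otherwise. Put

$$S_0(\lambda)=K,\qquad S_j(\lambda)=\operatorname{Sol}(\varphi_{j,\lambda},S_{j-1}(\lambda)).$$

We call $S_k(\lambda)$ the *solution set* and $\{\lambda\mid S_k(\lambda)\ne\emptyset\}$ the *solvability set*.

We recall some descriptive set theory from [16]. In a Polish space $X$, let $\Pi^1_0$ denote the class of $G_\delta$ sets. For $k\ge1$, the $\Sigma^1_k$ sets are the projections of the $\Pi^1_{k-1}$ subsets of $X\times I$. Their complements form $\Pi^1_k$, and $\Delta^1_k=\Sigma^1_k\cap\Pi^1_k$. The $\Sigma^1_1$ sets are called *analytic*, and the $\Pi^1_1$ sets *coanalytic*.

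For $k\ge1$, these classes contain the Borel sets and are closed under countable unions, countable intersections and Borel preimages. The class $\Sigma^1_k$ is also closed under continuous images. If $X$ is uncountable, then $\Sigma^1_k\ne\Pi^1_k$ and $\Sigma^1_k\cup\Pi^1_k\subsetneq\Delta^1_{k+1}$. A $\Sigma^1_k$ set is *complete* if every $\Sigma^1_k$ subset of the irrationals in $I$ is a continuous preimage of it.

**Lemma 2.1** ([16]). *Let $X$ and $X'$ be Polish spaces.*

(i) *(Suslin) A set that is both analytic and coanalytic is Borel.*

(ii) *(Kondô) Every coanalytic $A\subseteq X\times X'$ has a coanalytic subset with exactly one point in each nonempty section $A_x$.*

(iii) *(Jankov–von Neumann) Every analytic $A\subseteq X\times X'$ has a selection, defined on its projection, that is measurable for the $\sigma$-algebra generated by the analytic sets.*

The *Suslin operation* assigns to sets $P_t$, indexed by finite sequences of positive integers, the set $\bigcup_{\alpha\in\mathbb N^{\mathbb N}}\bigcap_nP_{\alpha|n}$. Applied to closed sets, it gives the analytic sets. Put $\Gamma_1=\Sigma^1_1$, and let $\Gamma_{k+1}$ consist of the results of this operation on complements of $\Gamma_k$ sets [17].

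These classes increase strictly on $I$, lie in $\Delta^1_2$, and consist of universally measurable sets. Moreover, $\Gamma_{k+1}$ is closed under the Suslin operation and contains the $\sigma$-algebra generated by $\Gamma_k$; see [16, Sections 25, 29 and 37].

We identify $2^{\mathbb N}$ with the set of subsets of $\mathbb N$. The *coding map* of sets $Q_n\subseteq X$ is $\chi(x)=\{n\mid x\in Q_n\}$. If all $Q_n$ belong to $\Gamma_k$ and $R\subseteq X\times2^{\mathbb N}$ is analytic, then

$$\{x\mid(x,\chi(x))\in R\}\in\Gamma_{k+1}. \tag{2.1}$$

Indeed, the preimages of closed sets under $x\mapsto(x,\chi(x))$ lie in the $\sigma$-algebra generated by $\Gamma_k$, and taking preimages commutes with the Suslin operation.

A $G_\delta$ subset of a cube is *effective* if it equals $\bigcap_j\bigcup_iB_{ij}$ for a computable array of relatively open rational balls, possibly empty. Starting from these sets, projections and complements give the *effective* (lightface) projective classes. We use them only in Corollary 3.3.

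**Lemma 2.2** ([18, 19]). *The set $L_I$ of constructible numbers in $I$ is effective $\Sigma^1_2$. If ZFC is consistent, it decides neither of the following statements:*

(i) *$L_I=I$;*

(ii) *every $\Delta^1_2$ subset of $I$ is Lebesgue measurable.*

The general upper bound follows by counting quantifiers.

**Proposition 2.1.** *For a family of $k$-level problems, the graph of $S_k$ is $\Pi^1_{k-1}$ and the solvability set is $\Sigma^1_k$. This remains true if the levels have different spaces $Y$ and cones $C$.*

*Proof.* The set $D_j=\{(\lambda,x,y)\mid\varphi_j(\lambda,x,y)\in-C\setminus\{0\}\}$ is $F_\sigma$. Projection along the compact set $K$ preserves $F_\sigma$ sets, so the graph of $S_1$ is $G_\delta$.

If the graph of $S_{j-1}$ is $\Pi^1_{j-2}$, then

$$\{(\lambda,x)\mid(\lambda,x,y)\in D_j\text{ for some }y\in S_{j-1}(\lambda)\}$$

is $\Sigma^1_{j-1}$. Removing this set from the graph of $S_{j-1}$ gives the graph of $S_j$, which is therefore $\Pi^1_{j-1}$. The solvability set is the projection of the graph of $S_k$. $\square$

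Finally, we fix the function

$$\kappa(t)=\int_0^t(t-r)e^{-1/r}\,dr\quad(t>0),\qquad\kappa(t)=0\quad(t\le0).$$

It is smooth, convex and nondecreasing, and both $\kappa$ and $\kappa'$ are positive exactly on $(0,\infty)$. Since $0\le\kappa''\le1$, we have $\kappa(t)\le t^2/2$ and $\kappa'(t)\le|t|$.

## 3. MAIN RESULTS

We show that Proposition 2.1 is exact. The first level will produce a prescribed $G_\delta$ set on a face of a cube. Each further level will take the complement of a projection. We say that $y$ *dominates* $x$ for $\varphi$ if $\varphi(x,y)\in-C\setminus\{0\}$. Primed letters denote the coordinates of $y$.

**Lemma 3.1.** *Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $K=I^q\times I$, and let $H\subseteq I\times I^q$ be $G_\delta$. There is a smooth family of standard bifunctions $\psi_\lambda$ such that*

$$\operatorname{Sol}(\psi_\lambda,K)=(H_\lambda\times\{0\})\cup(I^q\times(0,1])\qquad(\lambda\in I).$$

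*Proof.* Write $H=\bigcap_jU_j$, where the $U_j$ are decreasing and open in $I^{q+1}$. Write $U_j$ as a union of relatively open Euclidean balls with centres $c_{ij}\in I^{q+1}$ and radii $r_{ij}\in I$, $i\in\mathbb N$. Define

$$\rho(\lambda,u,t)=\sum_{i,j\in\mathbb N}2^{-i-j}\,\kappa\big(r_{ij}^2-|(\lambda,u)-c_{ij}|^2\big)\,\kappa(t-1/j). \tag{3.1}$$

The centres and radii are bounded, so the series converges locally uniformly together with all its derivatives. Thus $\rho$ is smooth. It is convex in $t$, and $0\le\rho(\lambda,u,t)\le t^2$.

If $(\lambda,u)\in H$, then $\rho(\lambda,u,t)>0$ for every $t>0$. If $(\lambda,u)\in I^{q+1}\setminus U_j$, then $\rho(\lambda,u,1/j)=0$, because the sets $U_j$ decrease.

For $x=(u,s)$ and $y=(u',s')$, put

$$\psi_\lambda(x,y)=\big(\rho(\lambda,u,s'-s)+2s(s'-s),\ s-s'\big).$$

Both components are convex in $y$ and vanish when $s'=s$. The first is at most $s'^2-s^2$. Hence $\psi_\lambda$ is standard.

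If $y$ dominates $x$, then $s'>s$. In that case both terms of the first component are nonnegative. Therefore $y$ dominates $x$ exactly when $s=0<s'$ and $\rho(\lambda,u,s')=0$. Such a point $y$ exists exactly when $s=0$ and $u\notin H_\lambda$. $\square$

Let $k\ge1$, and let $A\subseteq I\times I^d$ be $\Pi^1_k$. Choose a $\Pi^1_{k-1}$ set $H^0\subseteq I\times I^d\times I$ whose projection is the complement of $A$, and put

$$N=\{(\lambda,a,b)\mid0<b\le1,\ (\lambda,a,\sin^2(1/b))\in H^0\}.$$

Then $N$ is $\Pi^1_{k-1}$. The function $\sin^2(1/b)$ takes every value of $I$ arbitrarily close to $b=0$. Hence

$$\begin{cases}N_{(\lambda,a)}=\emptyset,&\text{if }a\in A_\lambda,\\ N_{(\lambda,a)}\ne\emptyset\text{ has the unattained infimum }0,&\text{if }a\notin A_\lambda.\end{cases} \tag{3.2}$$

We associate with $A$ the $\Pi^1_{k-1}$ set

$$\widehat A=\big(I\times I^d\times\{(0,0)\}\big)\cup\big(N\times\{1\}\big)\subseteq I\times I^{d+2}.$$

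**Lemma 3.2.** *Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $d\ge1$. There is a smooth standard bifunction $\Phi^d$ on $I^{d+3}$, independent of $A$ and $\lambda$, such that*

$$\operatorname{Sol}(\Phi^d,M)=A_\lambda\times\{(0,0,0)\}$$

*both for $M=\widehat A_\lambda\times\{0\}$ and for $M=(\widehat A_\lambda\times\{0\})\cup(I^{d+2}\times(0,1])$.*

*Proof.* Write $x=(a,b,r,s)$ with $a\in I^d$, and define

$$\tau(x,y)=\frac1d\sum_{i=1}^d\big[\kappa(r'-r-1+a_i'-a_i)+\kappa(r'-r-1-a_i'+a_i)\big],$$

$$\Phi^d(x,y)=\big(\tau(x,y)+2r(r'-r)+s'-s,\ \ b'-b-2(r'-r)\big).$$

On the cube, every argument of $\kappa$ is at most $r'-r$, so $0\le\tau\le(r'-r)^2$. Thus $\Phi^d(x,y)\le_C V(y)-V(x)$ for $V(x)=(r^2+s,\,b-2r)$. Both components of $\Phi^d$ are convex in $y$ and vanish on the diagonal. Hence $\Phi^d$ is standard.

A point $x\in M$ is of one of three kinds.

(a) If $s>0$, then $y=(a,b,r,s/2)$ belongs to $M$ and $\Phi^d(x,y)=(-s/2,0)$. So $x$ is dominated.

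(b) If $x=(a,b,1,0)$ with $b\in N_{(\lambda,a)}$, then (3.2) gives $b'<b$ in the same section. For $y=(a,b',1,0)$ we get $\Phi^d(x,y)=(0,b'-b)$. So $x$ is dominated.

(c) If $x=(a,0,0,0)$, then $\Phi^d(x,y)=(\tau(x,y)+s',\,b'-2r')$. Thus $y\in M$ dominates $x$ exactly when $s'=0$, $b'<2r'$ and $\tau(x,y)=0$. The first two conditions mean that $y=(a',b',1,0)$ with $b'\in N_{(\lambda,a')}$. For such $y$, the third means that $a'=a$. By (3.2), $x$ is undominated exactly when $a\in A_\lambda$. $\square$

**Theorem 3.1.** *Let $\dim C\ge2$, $k\ge2$, $d\ge1$ and $K=I^d\times I^{2k-1}$. There are smooth standard bifunctions $\varphi_2,\dots,\varphi_k$ on $K$ with the following property. For every $\Pi^1_{k-1}$ set $A\subseteq I\times I^d$, there is a smooth family of standard bifunctions $\varphi_{1,\lambda}$ such that*

$$S_k(\lambda)=A_\lambda\times\{0\}\qquad\text{for all }\lambda\in I.$$

*Proof.* Step 1. We reduce to $C=\mathbb R^2_+$.

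Let $Y_0$ be the plane spanned by two linearly independent elements of $C$. The cone $C\cap Y_0$ is closed, pointed and two-dimensional. Hence it equals $\iota(\mathbb R^2_+)$ for a linear isomorphism $\iota:\mathbb R^2\to Y_0$. Composition with $\iota$ preserves standard bifunctions, smoothness and domination.

Step 2. We construct the levels.

Put $d_j=d+2(k-j)$, $A^k=A$, and $A^{j-1}=\widehat{A^j}$ for $j=k,\dots,2$. Then $A^j$ is a $\Pi^1_{j-1}$ subset of $I\times I^{d_j}$. In particular, $A^1$ is $G_\delta$, and $K=I^{d_1}\times I$. Lemma 3.1 gives $\varphi_{1,\lambda}$ with

$$S_1(\lambda)=(A^1_\lambda\times\{0\})\cup(I^{d_1}\times(0,1]).$$

For $j\ge2$, let $\varphi_j$ be $\Phi^{d_j}$ applied to the first $d_j+3$ coordinates of $x$ and $y$. The second case of Lemma 3.2 gives $S_2(\lambda)=A^2_\lambda\times\{0\}$. The first case then gives $S_j(\lambda)=A^j_\lambda\times\{0\}$ successively for $j=3,\dots,k$. $\square$

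**Corollary 3.1.** *Let $\dim C\ge2$ and $k\ge2$.*

(i) *Up to affine embedding, the solution sets of $k$-level problems with standard bifunctions are exactly the bounded $\Pi^1_{k-1}$ subsets of Euclidean spaces.*

(ii) *The solvability sets of families of such problems are exactly the $\Sigma^1_k$ subsets of $I$. Smooth families on $I^{2k}$ suffice.*

(iii) *Let $\dim Y<\infty$, and let $\mathcal P$ be the space of pairs of standard bifunctions on $I^4$, with the uniform metric. The pairs for which (BSVEP) is solvable form a $\Sigma^1_2$-complete subset of $\mathcal P$.*

*Proof.* The upper bounds are given by Proposition 2.1. In (iii) we apply it with $\Lambda=\mathcal P$, which is a closed subset of a separable Banach space.

For the converse in (i), rescale the set into a cube and apply Theorem 3.1 with sections independent of $\lambda$. For (ii), write the given set as the projection of a $\Pi^1_{k-1}$ subset of $I\times I$, and take $d=1$. For (iii), the families in (ii) with $k=2$ define continuous maps $I\to\mathcal P$, which are the required reductions. $\square$

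In particular, the set of solvable pairs is not $\Pi^1_2$. It cannot be characterized by the existence of auxiliary objects in a Polish space, such as functionals or approximating sequences, that satisfy Borel conditions. Countable Boolean combinations of such criteria do not suffice either. Nor does any criterion of the form "for every $\alpha$ there is $\beta$ such that a Borel condition holds", with $\alpha$ and $\beta$ ranging over Polish spaces.

**Example 3.1.** Consider the irrationals in $I$ whose continued fraction has an infinite subsequence of partial quotients, each dividing the next. Lusin proved that this set is analytic and not Borel (see [16, Section 27]). Its complement, placed on an edge of $I^4$, is therefore a non-Borel solution set of a smooth bicriteria problem (BSVEP) that is monotone at both levels.

We turn to solution methods. The obstruction persists when existence and uniqueness are known in advance.

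**Corollary 3.2.** *Let $\dim C\ge2$, and let $E\subseteq I$ be $\Delta^1_2$. There is a smooth family of bilevel problems on $K=I^5$, each with exactly one solution $\bar x(\lambda)$, such that the first coordinate of $\bar x$ is the indicator function of $E$.*

*If $E$ is not Borel, then every analytic set $M\subseteq I\times K$ whose sections $M_\lambda$ are all nonempty contains a pair $(\lambda,x)$ with $\|x-\bar x(\lambda)\|_\infty\ge1/2$.*

*Proof.* Choose coanalytic sets $P^0,P^1\subseteq I\times I$ with projections $I\setminus E$ and $E$, respectively. Apply Kondô's theorem to

$$\{(\lambda,(i,a))\mid i\in\{0,1\},\ (\lambda,a)\in P^i\}\subseteq I\times I^2.$$

Theorem 3.1 with $k=d=2$, applied to the resulting set, gives the family.

Suppose that $\|x-\bar x(\lambda)\|_\infty<1/2$ throughout $M$. Then $E$ and $I\setminus E$ are the projections of $M\cap\{x_1>1/2\}$ and $M\cap\{x_1<1/2\}$. Both are analytic, so $E$ is Borel by Suslin's theorem. $\square$

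**Remark 3.1.** Say that a method has *Borel rules* if its permitted runs $(\lambda,\omega,(x_n)_n)$ form a Borel subset of $I\times\Omega\times K^{\mathbb N}$, where the Polish space $\Omega$ records all auxiliary choices. The pairs $(\lambda,x)$ such that $x$ is a cluster point of a permitted run form an analytic set. By Corollary 3.2, for some member of the family the method either has no run, or has a run with a cluster point at distance at least $1/2$ from the solution. The centre of the cube is always within distance $1/2$.

For finite-dimensional $Y$, this covers the regularization of [7], with any Borel rule for choosing the scalarizing functional and the regularization parameters. The corollary also covers all nested pointwise limits of sequences of Borel maps $I\to K$, since these limits have Borel graphs.

Below, data are called *computable* if an algorithm evaluates them to any prescribed accuracy from approximations of their arguments.

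**Corollary 3.3.** *Let $Y=\mathbb R^2$ and $C=\mathbb R^2_+$.*

(i) *There is a computable smooth family of bilevel problems on $I^4$ whose solvability set is $L_I$.*

(ii) *There is a computable smooth three-level problem on $I^6$, with standard bifunctions, that is solvable if and only if $L_I\ne I$.*

(iii) *Every smooth family of uniquely solvable bilevel problems has a Lebesgue measurable solution map if and only if every $\Delta^1_2$ subset of $I$ is Lebesgue measurable.*

*Hence, if ZFC is consistent, it does not decide whether all the problems in (i) are solvable, whether the problem in (ii) is solvable, or whether all the solution maps in (iii) are measurable.*

*Proof.* If $A$ is effective $\Pi^1_k$, we can choose $H^0$ effective $\Pi^1_{k-1}$. Then $N$ and $\widehat A$ are effective $\Pi^1_{k-1}$ as well, because $\sin^2(1/b)$ is computable on $(0,1]$ and the effective classes are closed under computable substitutions, finite unions and finite intersections.

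Thus, for effective $A$, the set $A^1$ in the proof of Theorem 3.1 is an effective $G_\delta$ set. Its defining open sets can be made decreasing by taking finite intersections. The centres and radii in (3.1) can then be chosen as a computable rational array. The terms of (3.1) are at most $2^{-i-j}$ for $|t|\le1$, so the first-level bifunction is computable. The other levels are given by explicit computable formulas.

For (i), take $k=2$ and an effective coanalytic set $A\subseteq I^2$ with projection $L_I$. For (ii), take $k=3$, $A=I\times(I\setminus L_I)$ and $\lambda=0$. In each case the algorithm is obtained from a fixed formula defining $L_I$, and the stated equivalence is a theorem of ZFC.

In (iii), a solution map has a coanalytic graph. The preimages of a Borel set and of its complement are therefore both $\Sigma^1_2$, hence $\Delta^1_2$. This proves one implication, and Corollary 3.2 gives the other. The last assertion follows from Lemma 2.2. $\square$

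**Remark 3.2.** Each of the following changes removes the phenomenon.

(a) For $Y=\mathbb R$ and $C=\mathbb R_+$, every standard pair is solvable (Remark 2.1).

(b) Suppose that $\operatorname{int}C\ne\emptyset$ and that weak solutions are used at both levels, as in [6]. Then $S_1$ has a closed graph, and the argument of Proposition 2.1 shows that $S_2$ has a $G_\delta$ graph. Its sections are compact. Hence the solvability set is Borel and there is a Borel selection [16, Theorem 28.8].

(c) Suppose that $K$ is a cube, $C$ is an orthant, and the data are real-analytic near $I\times K\times K$. Then the graphs of all the $S_j$ are definable in the o-minimal structure $\mathbb R_{\rm an}$ [20]. The solvability set is therefore a finite union of points and intervals.

## 4. PARETO OPTIMIZATION OVER AN EFFICIENT SET

Let $f:K\to\mathbb R^m$ and $g:K\to\mathbb R^p$ be continuous maps with convex components, and order both spaces by their nonnegative orthants. We consider

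$$(BVOP)\qquad\text{Pareto-minimize }g\text{ over the set of Pareto minimizers of }f\text{ on }K.$$

This is the bilevel problem with $\psi(x,y)=f(y)-f(x)$ and $\Phi(x,y)=g(y)-g(x)$. An *$(m,p)$-family* is a family of such problems whose data $f_\lambda(x)$ and $g_\lambda(x)$ are continuous on $I\times K$. The set $K$ and its dimension are arbitrary. We write $\operatorname{Max}B$ for the set of Pareto maximal points of $B\subseteq\mathbb R^p$.

The bifunctions of Section 3 are not of this difference form, so another construction is needed.

**Lemma 4.1.** *Let $H\subseteq I^2$ be $G_\delta$, and let $\zeta:I\to I^p$ be continuous. Suppose that $\zeta(H_\lambda)$ contains a nonzero vector for every $\lambda\in I$. Write the points of $K=I\times I\times I^p$ as $x=(u,s,z)$. There is a smooth function $F$ on $I\times K$, convex in $x$, such that the family*

$$f_\lambda(x)=(u,\,-s,\,F(\lambda,x)),\qquad g(x)=-z \tag{4.1}$$

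*has the solution sets*

$$S_2(\lambda)=\{(u,0,\zeta(u))\mid u\in H_\lambda,\ \zeta(u)\in\operatorname{Max}\zeta(H_\lambda)\}.$$

*Proof.* Step 1. We define a compact set with convex sections.

Write $H=\bigcap_jU_j$ with $U_j$ open in $I^2$, and put $h=\sum_j2^{-j}\mathbf 1_{I^2\setminus U_j}$. The function $h:I^2\to I$ is upper semicontinuous and has zero set $H$. Write $v=(\lambda,u)$ and $w=(s,z)\in W=I^{p+1}$, and let

$$Z=\{(v,w)\in I^2\times W\mid s\le\theta h(v)\text{ and }z\le(1-\theta)\zeta(u)\text{ for some }\theta\in I\}.$$

The upper semicontinuity of $h$ makes $Z$ compact. Every section $Z_v$ is nonempty and convex, and $Z_v=W\cap(Z_v-\mathbb R^{p+1}_+)$.

Step 2. We construct $F$.

Let $(v_0,w_0)\in(I^2\times W)\setminus Z$. Separating $w_0$ from the closed convex set $Z_{v_0}-\mathbb R_+^{p+1}$ gives $c\in\mathbb R_+^{p+1}$ and $\alpha\in\mathbb R$ with

$$\langle c,w_0\rangle>\alpha>\max_{w\in Z_{v_0}}\langle c,w\rangle.$$

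After a small perturbation, all coordinates of $c$ are positive. The compact set $\{(v,w)\in Z\mid\langle c,w\rangle\ge\alpha\}$ has no point with $v=v_0$. Hence, for large $\beta>0$, the polynomial

$$\ell(v,w)=\langle c,w\rangle-\alpha-\beta|v-v_0|^2$$

is negative on $Z$ and positive at $(v_0,w_0)$. Multiply it by a positive constant so that $|\ell|\le1$ and $|\partial_u^2\ell|\le1$ on $I^2\times W$.

Choose a sequence $(\ell_j)$ of these polynomials whose positivity sets cover $(I^2\times W)\setminus Z$, and put

$$\varrho=\sum_j2^{-j}\kappa\circ\ell_j,\qquad F=(2-u)^2+\varrho.$$

The $\ell_j$ have degree at most two and are uniformly bounded on a cube, so their coefficients are bounded. Hence $\varrho$ is smooth. On $I^2\times W$ it is nonnegative, with zero set $Z$. Outside $Z$, its partial derivatives with respect to the coordinates of $w$ are positive.

Let $e$ be the unit vector in the direction of $u$. The Hessian of $\kappa\circ\ell_j$ with respect to $x$ is

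$$\kappa''(\ell_j)\nabla_x\ell_j\nabla_x\ell_j^{\mathsf T}+\kappa'(\ell_j)(\partial_u^2\ell_j)\,ee^{\mathsf T}\succeq-ee^{\mathsf T}.$$

The Hessian of $(2-u)^2$ is $2ee^{\mathsf T}$, so $F$ is convex in $x$.

Step 3. We prove that a point $x=(u,s,z)$ with $z\ne0$ lies in $S_1(\lambda)$ exactly when

$$u\in H_\lambda,\qquad s=0,\qquad z\le\zeta(u). \tag{4.2}$$

Let $x\in S_1(\lambda)$ and $z\ne0$. Then $(\lambda,x)\in Z$, since otherwise a small decrease of a positive coordinate of $z$ would lower $F$ without changing $u$ or $s$. Take $\theta$ as in the definition of $Z$. We have $\theta<1$ because $z\ne0$. The point $(u,h(v),0)$ has the same first and third criteria as $x$, so efficiency gives $h(v)\le s\le\theta h(v)$. Thus $h(v)=s=0$, and (4.2) follows.

Conversely, (4.2) gives $F(\lambda,x)=(2-u)^2$. If $f_\lambda(y)\le f_\lambda(x)$, then

$$u'\le u,\qquad(2-u')^2+\varrho(\lambda,y)\le(2-u)^2.$$

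Hence $u'=u$ and $(\lambda,y)\in Z$. It follows that $s'\le h(v)=0$, so $f_\lambda(y)=f_\lambda(x)$.

Step 4. We solve the upper level.

Put $B=\zeta(H_\lambda)\setminus\{0\}$, which is nonempty. By Step 3, the set of $z$-coordinates of points of $S_1(\lambda)$ lies between $B$ and $B-\mathbb R^p_+$. Its maximal points therefore form $\operatorname{Max}B=\operatorname{Max}\zeta(H_\lambda)$, and they are nonzero. If $z$ is one of them and (4.2) holds, then $z=\zeta(u)$. This proves the formula for $S_2(\lambda)$. $\square$

Every analytic set $B\subseteq I\times I^p$ has a representation

$$B_\lambda=\zeta(H_\lambda)\qquad(\lambda\in I), \tag{4.3}$$

with $H\subseteq I\times[2/3,1]$ a $G_\delta$ set and $\zeta$ continuous. To see this, take a $G_\delta$ set $H^0\subseteq I\times I^p\times I$ with projection $B$, and a continuous surjection $(\zeta,\eta):[2/3,1]\to I^p\times I$. Put $H=\{(\lambda,u)\mid(\lambda,\zeta(u),\eta(u))\in H^0\}$. Any continuous extension $\zeta:I\to I^p$ can then be used.

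It remains to determine when the sections of an analytic set have maximal points.

**Lemma 4.2.** *Let $\Lambda$ be Polish and $p\in\{1,2\}$. For $B\subseteq\Lambda\times\mathbb R^p$, put $E(B)=\{\lambda\mid\operatorname{Max}B_\lambda\ne\emptyset\}$.*

(i) *If $B$ is analytic, there are a coding map $\chi$ of $\Gamma_p$ sets and a Borel set $G\subseteq2^{\mathbb N}\times\mathbb R^p$ with $G_\delta$ sections $G_J$ such that*

$$\operatorname{Max}B_\lambda=B_\lambda\cap G_{\chi(\lambda)}\qquad(\lambda\in\Lambda).$$

*Moreover, $E(B)\in\Gamma_{p+1}$.*

(ii) *Every $\Gamma_{p+1}$ subset of $\Lambda$ equals $E(B)$ for some analytic $B\subseteq\Lambda\times[1/2,1]^p$ whose sections $B_\lambda$ are all nonempty.*

*Proof.* (i) In each case, the last assertion follows from the first by (2.1), applied to the analytic set $\{(\lambda,J)\mid B_\lambda\cap G_J\ne\emptyset\}$.

Let $p=1$. For rational $r$, the set $Q_r=\{\lambda\mid B_\lambda\cap(r,\infty)\ne\emptyset\}$ is analytic. A point $z\in B_\lambda$ is not maximal exactly when $\lambda\in Q_r$ for some rational $r\ge z$. Let $\chi$ code the sets $Q_r$. The condition just stated is Borel in $(\chi(\lambda),z)$ and $F_\sigma$ in $z$. Its negation defines $G$.

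Let $p=2$. For $\{i,j\}=\{1,2\}$ and rational $r$, define an analytic set $B^{i,r}\subseteq\Lambda\times\mathbb R$ by

$$B^{i,r}_\lambda=\{z_i\mid z\in B_\lambda,\ z_j>r\}.$$

By the case $p=1$, the sets $E(B^{i,r})$ belong to $\Gamma_2$. Let $\chi$ code these sets together with the analytic sets $\{\lambda\mid B^{i,r}_\lambda\cap(r',\infty)\ne\emptyset\}$, $r'\in\mathbb Q$. The extended real number $\mu_{i,r}=\sup B_\lambda^{i,r}$ is then a Borel function of $\chi(\lambda)$.

A point $z\in B_\lambda$ is not maximal exactly when $B_\lambda^{i,r}$ meets $[z_i,\infty)$ for some $i$ and some rational $r\ge z_j$. The set $B_\lambda^{i,r}$ meets this interval exactly when

$$\mu_{i,r}>z_i,\qquad\text{or}\qquad\mu_{i,r}=z_i\ \text{ and }\ \lambda\in E(B^{i,r}).$$

Again, the resulting condition is Borel in $(\chi(\lambda),z)$ and $F_\sigma$ in $z$, and its negation defines $G$.

(ii) We use induction on $p$, for all Polish spaces at once. Start with $p=0$, where $\mathbb R^0$ is a point and empty sections are allowed. In that case every $E\in\Gamma_1$ equals $E(E\times\mathbb R^0)$.

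Let $p\ge1$ and $E\in\Gamma_{p+1}$. The set $E$ is built from countably many analytic sets $Q_n$ by $p$ rounds, each consisting of complementation followed by the Suslin operation. Add infinitely many copies of $\Lambda$ to the list $(Q_n)$, so that its coding map $\chi$ takes only infinite sets as values.

Perform the same $p$ rounds in $2^{\mathbb N}$, with the clopen set $\{J\mid n\in J\}$ in place of $Q_n$. The first round now gives analytic sets, so the result $E'$ belongs to $\Gamma_p$. By construction, $E=\chi^{-1}(E')$. By induction, $E'=E(B')$ for an analytic set $B'\subseteq2^{\mathbb N}\times[1/2,1]^{p-1}$.

Put $\nu(J)=\frac12+\sum_{n\in J}3^{-n}$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^{p-1}$, and define

$$B_\lambda=\{(\nu(J),\mathbf 1)\mid J\subsetneq\chi(\lambda)\}\cup\{(\nu(J),z)\mid J\subseteq\chi(\lambda),\ z\in B'_J\}.$$

The inclusion $J\subseteq\chi(\lambda)$ says that, for every $n$, either $n\notin J$ or $\lambda\in Q_n$. Strict inclusion adds that $n\notin J$ and $\lambda\in Q_n$ for some $n$. Both conditions are analytic. Hence $B$ is analytic, and its sections are nonempty.

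All first coordinates in $B_\lambda$ are at most $\nu(\chi(\lambda))$, with equality only for $J=\chi(\lambda)$. Since $\chi(\lambda)$ is infinite, a point with smaller first coordinate lies below $(\nu(\chi(\lambda)\setminus\{n\}),\mathbf 1)$, and differs from it, for large $n\in\chi(\lambda)$. Therefore

$$\operatorname{Max}B_\lambda=\{\nu(\chi(\lambda))\}\times\operatorname{Max}B'_{\chi(\lambda)}.$$

This gives $E(B)=\chi^{-1}(E')=E$. $\square$

**Theorem 4.1.** *If $m\le2$, then (BVOP) always has a solution. If $m\ge3$, the solvability sets of $(m,p)$-families are exactly the subsets of $I$ that belong to*

$$\Gamma_2\ \text{ for }p=1,\qquad\Gamma_3\ \text{ for }p=2,\qquad\Sigma^1_2\ \text{ for }p\ge3.$$

*Each such set is realized on a cube of dimension $2+\min\{p,3\}$. One lower level criterion is smooth and convex, and all other criteria are linear and independent of $\lambda$.*

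*Proof.* Step 1. The case $m\le2$ is classical, and we include the argument.

We may assume $m=2$. Let $\alpha=\min_Kf_1$, and let $\beta$ be the minimum of $f_1$ over the minimizers of $f_2$. The function

$$\phi(t)=\min\{f_2(x)\mid x\in K,\ f_1(x)\le t\},\qquad t\in[\alpha,\beta],$$

is convex and lower semicontinuous on an interval, hence continuous. It attains its minimum only at $\beta$, so it is strictly decreasing. It follows that

$$S_1=\{x\in K\mid f_1(x)\le\beta,\ f_2(x)=\phi(f_1(x))\}.$$

This set is nonempty and compact. Any minimizer of $g_1+\dots+g_p$ on it solves (BVOP).

Step 2. We prove the upper bounds.

By Proposition 2.1, the graph of $S_1$ is $G_\delta$, so

$$B=\{(\lambda,-g_\lambda(x))\mid\lambda\in I,\ x\in S_1(\lambda)\} \tag{4.4}$$

is analytic. The solvability set is $E(B)$. Use Lemma 4.2(i) for $p\le2$, and Proposition 2.1 for $p\ge3$.

Step 3. We realize the stated sets for $p\le2$.

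Adding zero criteria changes nothing, so assume $m=3$. Given $E\in\Gamma_{p+1}$, take $B$ from Lemma 4.2(ii) and represent it by (4.3). The family of Lemma 4.1 has solvability set $E(B)=E$.

Step 4. We realize the stated sets for $p\ge3$.

We may assume $m=p=3$. Let $A\subseteq I^2$ be coanalytic, and apply (4.3) to the analytic set with sections

$$B_\lambda=\{(a,1-a,b)\mid a\in I\setminus A_\lambda,\ 0\le b<1\}.$$

Choose the extension of $\zeta$ so that $\zeta(u)=(3u,1-3u,0)$ on $[0,1/3]$, and add $I\times[0,1/3]$ to $H$. Then

$$\zeta(H_\lambda)=B_\lambda\cup\{(a,1-a,0)\mid a\in I\}.$$

Points of this set with different values of $a$ are incomparable. Its maximal points are therefore the points $(a,1-a,0)$ with $a\in A_\lambda$. None of them belongs to $B_\lambda$, so Lemma 4.1 gives

$$S_2(\lambda)=\{(a/3,\,0,\,a,\,1-a,\,0)\mid a\in A_\lambda\}. \tag{4.5}$$

The solvability set is the projection of $A$, which is an arbitrary $\Sigma^1_2$ set. $\square$

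**Theorem 4.2.** (i) *If $\min\{m,p\}\le2$, then every $(m,p)$-family has $G_\delta$ solution sets and a Lebesgue measurable selection of solutions on its solvability set.*

(ii) *If $\min\{m,p\}\ge3$, then every coanalytic subset of $I$ is, up to affine embedding, the solution set of a smooth problem (BVOP). Moreover, if some $\Delta^1_2$ subset of $I$ is not Lebesgue measurable, then some smooth $(m,p)$-family is solvable for every $\lambda$ but has no Lebesgue measurable selection.*

*Proof.* (i) Let $p\le2$, and apply Lemma 4.2(i) to the set (4.4). The set

$$R=\{(\lambda,J,x)\mid x\in S_1(\lambda),\ -g_\lambda(x)\in G_J\}$$

is Borel and has $G_\delta$ sections $R_{(\lambda,J)}$. Also, $S_2(\lambda)=R_{(\lambda,\chi(\lambda))}$. Let $\xi$ be a Jankov–von Neumann selection of $R$. By (2.1), the map $\lambda\mapsto\xi(\lambda,\chi(\lambda))$ is measurable for the $\sigma$-algebra generated by $\Gamma_{p+1}$. It is therefore Lebesgue measurable.

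If $m\le2$, then $S_1(\lambda)$ is compact, so $S_2(\lambda)$ is $G_\delta$ by the argument of Proposition 2.1. A selection is obtained by applying the case $p=1$ to the sum of the upper level criteria.

(ii) The first assertion follows from (4.5). For the second, let $E$ be a nonmeasurable $\Delta^1_2$ set. Let $A$ be the union of two coanalytic sets, one in $I\times[0,1/3]$ with projection $E$, and one in $I\times[2/3,1]$ with projection $I\setminus E$. All the sets (4.5) are nonempty. For any selection, $E$ is the set on which its third coordinate is less than $1/2$. $\square$

In [7, Section 4], the lower level is a strong vector variational inequality, given by $\psi(x,y)=\langle T(x),y-x\rangle$. Non-Borel solution sets occur in that setting even when $T$ is constant.

**Corollary 4.1.** *Let $C=\mathbb R^3_+$ at both levels. There are linear maps $T,g:\mathbb R^6\to\mathbb R^3$ with the following property. For every coanalytic $A\subseteq I$, there is a compact convex set $K'\subseteq\mathbb R^6$ such that the Pareto minimizers of $g$ over the strong solutions of the variational inequality for the constant operator $T$ on $K'$ form an affine copy of $A$.*

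*Proof.* Take a problem (4.1) on $I^5$ that realizes $A$, and suppress $\lambda$. Its function $F$ is less than $5$. Put

$$K'=\{(x,t)\mid x\in I^5,\ F(x)\le t\le5\},\qquad T(x,t)=(u,-s,t),\qquad g(x,t)=-z.$$

The strong solutions of the variational inequality are the Pareto minimizers of $T$ on $K'$. These are the points $(x,F(x))$ with $x\in S_1$. Hence the bilevel solutions are the points $(x,F(x))$ with $x$ in (4.5), where $F(x)=(2-a/3)^2$. Their $g$-values form an affine copy of $A$, but the points themselves lie on a parabola. We now straighten this curve.

Choose the data of Step 4 in Theorem 4.1 without adding $I\times[0,1/3]$ to $H$, and form $K'$ from the resulting function $F$. Steps 1–3 of Lemma 4.1 still apply. Let $P$ be the segment

$$P=\{(u,s,z,t)=(-1,0,(a,1-a,0),10)\mid a\in I\},$$

and replace $K'$ by $K''=\operatorname{co}(K'\cup P)$. On $K''$ we have $u\ge-1$, with equality exactly on $P$. Since $T$ is constant on $P$, all points of $P$ are efficient.

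On $K''$ we also have $t\ge(2-u)^2$, with strict inequality outside $K'$. If $(x,t)\in K'$ satisfies $t=(2-u)^2$, then any point with a smaller or equal $T$-value satisfies this equality too, and so lies in $K'$. Thus the points $(x,F(x))$ with $x$ as in (4.2) remain efficient.

Every efficient point of $K''$ is a convex combination of a point of $P$ and an efficient point of $K'$. Its $z$-coordinate is therefore

$$z=\theta(a,1-a,0)+(1-\theta)z^0,$$

where $z^0=0$ or $z^0$ comes from a point satisfying (4.2). In the latter case with $0<\theta<1$, write $u_0\in[2/3,1]$ for the first coordinate of that point. The pair $(u,t)$ then lies strictly inside the chord from $(-1,10)$ to $(u_0,(2-u_0)^2)$, and $s=0$. The point $(0,0,0,4)$ belongs to $K'$, and the chord passes strictly above $(0,4)$, since $10u_0+(2-u_0)^2>4(1+u_0)$. So the combination is not efficient.

Hence every efficient point lies in $P$, or comes from (4.2), or has $z=\theta(a,1-a,0)$ with $\theta<1$. Points of the last kind are dominated at the upper level by points of $P$. As in Step 4 of Theorem 4.1, the maximal $z$-values are $(a,1-a,0)$ with $a\in A$. None of them lies below a point of $B_\lambda$, so they are attained only on $P$. The solution set on $K''$ is thus $\{(-1,0,(a,1-a,0),10)\mid a\in A\}$, and $K''$ is the required set. $\square$

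## 5. RESTRICTED SADDLE POINTS

Let $K=X_1\times X_2$, let $\psi$ be standard, and let $\omega:K\to Y$ be continuous. The first player maximizes $\omega$, the second minimizes it, and their joint strategy must lie in $S=\operatorname{Sol}(\psi,K)$.

**Definition 5.1** ([7]). A point $(x_1,x_2)\in S$ is a *restricted strong $C$-saddle point* if

$$\omega(y_1,x_2)-\omega(x_1,x_2)\notin C\setminus\{0\}\quad\text{whenever }(y_1,x_2)\in S,$$

$$\omega(x_1,y_2)-\omega(x_1,x_2)\notin-C\setminus\{0\}\quad\text{whenever }(x_1,y_2)\in S.$$

For this problem, a linear payoff with values on a single line already gives the full complexity.

**Theorem 5.1.** *Let $\dim C\ge2$.*

(i) *For jointly continuous families $(\psi_\lambda,\omega_\lambda)_{\lambda\in I}$ with standard $\psi_\lambda$, the restricted strong $C$-saddle points have a coanalytic graph.*

(ii) *Let $X_1=I^d\times I$, $X_2=I$, $c\in C\setminus\{0\}$ and $\omega((a,s),b)=(b-s)c$. For every coanalytic $A\subseteq I\times I^d$, there is a smooth family of standard bifunctions $\psi_\lambda$ for which the set of restricted strong $C$-saddle points is $\{((a,0),1)\mid a\in A_\lambda\}$.*

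*Consequently, the sets of parameters at which such saddle points exist are exactly the $\Sigma^1_2$ subsets of $I$.*

*Proof.* (i) The graph of $S$ is $G_\delta$, and the existence of a profitable feasible deviation is an analytic condition.

(ii) Take the $G_\delta$ set $N$ from (3.2), and put $H=N\cup(I\times I^d\times\{1\})$. Apply Lemma 3.1 with $u=(a,b)$, and transfer the bifunction to $C$ as in Step 1 of Theorem 3.1. The feasible strategy pairs are those with $s>0$, together with those with $s=0$ and $b\in H_{(\lambda,a)}$.

If $s>0$, the first player gains by halving $s$. If $s=0$, the first player cannot gain, and the second cannot gain exactly when $b$ is the least element of $H_{(\lambda,a)}$. By (3.2), this happens exactly when $a\in A_\lambda$ and $b=1$. The final assertion follows by projection. $\square$
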